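# On the Laws of Forgetting in Unbounded CTL: No Recursive Axiomatisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting removes a set of atoms from a specification in Computation Tree Logic (CTL) while preserving its behaviour on the remaining atoms. It obeys laws that hold whatever the specification is. For instance, it commutes with EX, AX, EF and AF. We ask whether a complete list of such laws can be given. By a law we mean a schema, with one forgotten set of atoms, that is valid under every substitution of CTL formulas. Structures are finite, with no fixed bound on the number of states.

We show that the set of laws is $\Pi^0_1$-complete, so it has no recursive axiomatisation. Hardness holds for schemas with one formula variable, no nested forgetting, and EX and EF as the only temporal operators. It also holds when a single atom is forgotten.

Two classes of laws can nevertheless be described completely. We characterise the CTL operators that commute with forgetting, and show that one test instance decides this property. We also axiomatise the laws that use only next-time operators, with the forgotten set ranging over all finite sets. These laws are decidable but not finitely axiomatisable.

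## 1 Introduction

Specifications in CTL are often assembled from components by means of a fixed template. When some atoms become obsolete, one would like to forget them component by component, using transformations that are correct whatever the components are. Consider the following example.

**Example 1 (Oven Controller).** A controller offers two modes, specified by $\varphi_1$ and $\varphi_2$, and nothing else:
$$\mathsf{EX}\varphi_1\wedge\mathsf{EX}\varphi_2\wedge\mathsf{AX}(\varphi_1\vee\varphi_2).$$
Suppose that the signal $p$, "the heater is on", is dropped from the interface. It is correct to forget $p$ in $\varphi_1$ and $\varphi_2$ separately and to put the results back into the template.

For the template $\mathsf{EG}\varphi$, which says that a mode can be sustained, the same procedure is wrong. Forgetting $p$ from $\varphi=p\wedge\mathsf{AX}\neg p$ gives $\top$, whereas $\mathsf{EG}\varphi$ is unsatisfiable.

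Feng, Acar, Schlobach, Wang and Liu (2020) introduced forgetting for CTL and used it to compute strongest necessary and weakest sufficient conditions. They list several laws of forgetting, including distribution over disjunction and *homogeneity*, that is, commutation with EX, AX, EF and AF. This raises the question that we study: **what are all the laws of forgetting, and can their list be completed?**

We consider laws with one forgotten set, interpreted over finite structures of arbitrary size. Formula variables range over all of CTL. The answer has three parts.

1. An operator commutes with forgetting exactly when it is monotone and, up to bisimulation, needs its arguments at most once along each path. This is decidable (Theorem 1).
2. The next-time laws follow from standard modal axioms and one infinite family of commutation laws. No finite family suffices (Theorem 2).
3. Once EF is allowed as well, the laws are not recursively enumerable (Theorem 3). Thus no effective list is complete.

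Section 2 discusses related work and Section 3 fixes the notation. Section 4 defines laws and presents the two positive results. Section 5 proves the main theorem. The remaining proofs are in the appendix.

## 2 Related Work

Forgetting was defined for classical logic by Lin and Reiter (1994), and for S5 by Zhang and Zhou (2009). The definition of Feng et al. (2020) is a bisimulation quantifier (Visser 1996; French 2006). They bound the state space so that the result is always a CTL formula. We impose no bound and treat forgetting as an operator of the language. On any given instance and structure, the two readings agree for all sufficiently large bounds (Lemma 1).

Bisimulation quantifiers can be eliminated effectively in the modal $\mu$-calculus (D'Agostino and Hollenberg 2000), and D'Agostino and Lenzi (2005) axiomatised them. These results concern concrete formulas, in which one can see where the forgotten atoms occur. A law has to hold for infinitely many such formulas at once. Commutation with the cover operator of Janin and Walukiewicz (1995) is known (see D'Agostino and Lenzi 2006). What we add is its completeness for next-time laws.

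The distinction between validity and schematic validity is familiar from dynamic epistemic logic. For public announcement logic, schematic validity is decidable (Holliday, Hoshi and Icard 2013). Three commuting quantifiers are a classical source of undecidability (Maddux 1980), but our schemas have only one.

The closest work in technique is the proof by Wolter and Zakharyaschev (2008) that unification is undecidable in modal logic with the universal modality. From it we take the idea of a substitution that selects the first step of a counter machine that a structure fails to represent. Unification is now known to be undecidable in K as well (Pawlowski 2026).

Such results do not transfer automatically to laws, as the decidability of the next-time laws shows. An instance of a law may use atoms that are *not* forgotten, for example as a clock, and every witness has to reproduce them step by step. Our encoding must therefore survive a synchronous product with an arbitrary structure. It must also work without constants and without a universal modality.

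## 3 Notation and Preliminaries

### 3.1 Kripke Structures and CTL

A *signature* $\mathcal A$ is a finite set of atoms. A *Kripke structure* is a triple $\mathcal M=(S,R,L)$ in which every state has an $R$-successor and $L:S\to2^{\mathcal A}$. A *K-structure* is a pair $\mathcal K=(\mathcal M,s)$, and $s$ is its *root*. Structures are finite unless we say otherwise.

We use the standard syntax and semantics of CTL, with $\mathsf{AX}=\neg\mathsf{EX}\neg$ and $\mathsf{AG}=\neg\mathsf{EF}\neg$.

Let $V\subseteq\mathcal A$. A *$V$-bisimulation* is a relation in which related states agree on the atoms outside $V$, and every successor of either state is related to a successor of the other. We write $\mathcal K\leftrightarrow_V\mathcal K'$ if some $V$-bisimulation relates the roots. This is an equivalence relation.

We use four known facts.

- **(F1)** $V$-bisimilar K-structures, finite or infinite, satisfy the same CTL formulas without atoms from $V$.
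- **(F2)** From $\mathcal K$ and $V$ one can compute a *characterizing formula* $\chi_{\mathcal K,V}$ of CTL. It has no atoms from $V$, and its finite models are exactly the $\mathcal K'\leftrightarrow_V\mathcal K$ (Browne, Clarke and Grumberg 1988; Feng et al. 2020, Theorem 2).
- **(F3)** CTL satisfiability is decidable, and a CTL formula with a possibly infinite model has a finite one (Emerson and Halpern 1985).
- **(F4)** From a CTL formula $\varphi$ and $V$ one can compute a $\mu$-calculus formula saying that some possibly infinite $V$-bisimilar structure satisfies $\varphi$ (D'Agostino and Hollenberg 2000). The $\mu$-calculus is decidable and has the finite model property (Streett and Emerson 1989).

### 3.2 Forgetting

**Definition 1 (Forgetting).** *Extended formulas* are obtained by adding an operator $\mathrm{Fg}(\cdot,V)$ to CTL, with
$$\mathcal K\models\mathrm{Fg}(\varphi,V)\quad\text{iff}\quad\mathcal K'\models\varphi\text{ for some finite }\mathcal K'\leftrightarrow_V\mathcal K.$$

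Extended formulas are invariant under $\leftrightarrow_\emptyset$, and $\mathrm{Fg}(\varphi,V)$ is invariant under $\leftrightarrow_V$. The *$m$-bounded semantics* admits only structures with at most $m$ states.

**Lemma 1.** *Let $\mathcal K$ be finite. Let $\varphi$ be a CTL formula, and let $\psi$ be an extended formula whose forgetting operators all use the same set $V$.*

1. *If a possibly infinite $\mathcal K'\leftrightarrow_V\mathcal K$ satisfies $\varphi$, then $\mathcal K\models\mathrm{Fg}(\varphi,V)$.*
2. *Given $\mathcal K$ and $\psi$, it is decidable whether $\mathcal K\models\psi$.*
3. *For all sufficiently large $m$, the $m$-bounded semantics gives $\psi$ the same truth value at $\mathcal K$.*

## 4 Laws of Forgetting in CTL

### 4.1 Schemas and Laws

**Definition 2 (Law).** A *schema* is built from formula variables $x,x_1,x_2,\dots$ by the connectives of CTL and a unary operator $\mathrm{Fg}$. It contains no atoms.

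An *instance* is obtained by choosing a signature $\mathcal A$ and a set $V\subseteq\mathcal A$, substituting CTL formulas over $\mathcal A$ for the variables, and reading $\mathrm{Fg}$ as $\mathrm{Fg}(\cdot,V)$. A schema is a *law* if all its instances are valid.

For example, $\mathrm{Fg}\,\mathsf{AF}x\leftrightarrow\mathsf{AF}\,\mathrm{Fg}\,x$ is a law. By Example 1, $\mathrm{Fg}\,\mathsf{EG}x\leftrightarrow\mathsf{EG}\,\mathrm{Fg}\,x$ is not.

A schema that is not a law is refuted by one instance and one finite structure. Lemma 1(2) therefore gives an upper bound.

**Proposition 1.** *The schemas that are not laws form a recursively enumerable set.*

### 4.2 Homogeneous Operators

An *operator* is a CTL formula $C(\bar x)$ with distinguished atoms $\bar x=x_1,\dots,x_n$, called *marks*. Its other atoms, if any, are *parameters*.

The operator is *homogeneous* if
$$\mathrm{Fg}(C(\varphi_1,\dots,\varphi_n),V)\equiv C(\mathrm{Fg}(\varphi_1,V),\dots,\mathrm{Fg}(\varphi_n,V))$$
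for all CTL formulas $\varphi_i$ and all $V$ containing no parameter. It is *monotone* if adding marks to the states of a model always gives a model.

**Definition 3 (Thinning).** A possibly infinite K-structure is *thin* if every path from its root has at most one marked position, and that position carries only one mark.

A *thinning* of $\mathcal K$ is a thin $\mathcal K'$ with an $\{x_1,\dots,x_n\}$-bisimulation $Z$ to $\mathcal K$ that relates the roots and satisfies the following: if $s'Zs$, then every mark of $s'$ is a mark of $s$.

Intuitively, a thinning may duplicate states and erase marks. Afterwards, the witnesses for different marked states cannot interfere with each other.

For fresh atoms $p_1,\dots,p_n$, put
$$\varepsilon_i=x_i\wedge p_i\wedge\bigwedge_{j\ne i}\neg p_j\wedge\mathsf{AX}\,\mathsf{AG}\bigwedge_j\neg p_j.$$

**Theorem 1 (Homogeneity).** *For an operator $C$, the following statements are equivalent.*

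1. *$C$ is homogeneous.*
2. *$C(\bar x)\equiv\mathrm{Fg}(C(\varepsilon_1,\dots,\varepsilon_n),\{p_1,\dots,p_n\})$.*
3. *$C$ is monotone, and every finite model of $C$ has a thinning that satisfies $C$.*

*Moreover, homogeneity is decidable.*

**Example 2 (cont'd from Example 1).** Unravel a model into a tree and keep only the first mark on each branch. This shows that $\mathsf{EX}x$, $\mathsf{AX}x$, $\mathsf{EF}x$ and $\mathsf{AF}x$ are homogeneous. So are $\mathsf E(a\,\mathsf U\,x)$ and $\mathsf A(a\,\mathsf U\,x)$ with a parameter $a$. The template $\mathsf{EG}x$ is satisfiable but has no thin model, which explains its failure in Example 1.

Homogeneity cannot be read off the individual connectives of an operator, as the next result shows.

**Proposition 2.** *For $j,k\ge0$, the operator $\mathsf{EG}\,\mathsf{AX}^k\,\mathsf{EX}^jx$ is homogeneous if and only if $j>k$.*

### 4.3 Next-Time Laws

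A *next-time schema* uses only Boolean connectives, EX and Fg. For $n\ge1$, the *cover operator* is
$$\nabla(x_1,\dots,x_n)=\bigwedge_i\mathsf{EX}x_i\wedge\mathsf{AX}\bigvee_ix_i.$$
The first template of Example 1 is the case $n=2$.

Let $\mathbf N$ be the normal bimodal logic with the axiom $\mathsf{EX}\top$, the S5 axioms for the diamond Fg, and the axioms
$$\mathrm{Fg}\,\nabla(x_1,\dots,x_n)\leftrightarrow\nabla(\mathrm{Fg}\,x_1,\dots,\mathrm{Fg}\,x_n).\tag{$\nabla_n$}$$

**Theorem 2 (Next-Time Laws).** *A next-time schema is a law if and only if it is a theorem of $\mathbf N$. The set of these laws is decidable, and it is not finitely axiomatisable as a normal bimodal logic.*

The completeness proof uses the freedom in Definition 2 to choose $\mathcal A$ and $V$ large. Atoms outside $V$ record which combinations of subformulas can occur at a state. Atoms in $V$ select one of these combinations.

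## 5 The Laws Cannot Be Axiomatised

Theorem 2 suggests that commutation laws might generate all the others. Our main result rules this out, together with every other effective description by axioms and rules.

**Theorem 3 (Non-Axiomatisability).** *The set of laws is $\Pi^0_1$-complete. Hardness holds for schemas of the form*
$$\mathsf{AG}(\mathrm{Fg}\,\mathsf{AG}x\wedge\mathrm{Fg}\,\mathsf{AG}\neg x)\to\mathrm{Fg}\,W,\tag{1}$$
*where $W$ is built from the single variable $x$ by Boolean connectives, EX and EF. The same holds if instances are restricted to any fixed signature $\mathcal A$ and any fixed nonempty $V\subseteq\mathcal A$.*

The premise of (1) says that, from every reachable state, the forgotten atoms can make $x$ permanently true and can also make it permanently false. We use these two kinds of witnesses to encode a computation.

### 5.1 The Schema of a Counter Machine

A *two-counter machine* $\mathcal P$ has finitely many control states, including distinct states $q_{\rm in}$ and $q_{\rm halt}$. For each $q\ne q_{\rm halt}$ and each outcome of testing both counters for zero, it has one instruction $(q',d_1,d_2)$. The instruction moves to $q'$ and adds $d_j\in\{-1,0,1\}$ to counter $j$. A zero counter is never decremented. Deciding whether the run from $(q_{\rm in},0,0)$ avoids $q_{\rm halt}$ is $\Pi^0_1$-complete (Minsky 1967).

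**Labels.** We need a *hub* label $h$, one label $q$ for each control state, and three *classes* $z_j,o_j,e_j$ for each counter $j\in\{1,2\}$. The class $\kappa_j(a)$ of a value $a$ is $z_j$ if $a=0$, is $o_j$ if $a$ is odd, and is $e_j$ otherwise. Consecutive values have different classes.

Enumerate all labels as $\ell_0,\dots,\ell_r$ and identify them with the following schemas:
$$\gamma_i=\mathsf{AX}^i(\mathsf{EX}\,\mathsf{AG}x\wedge\mathsf{EX}\,\mathsf{AG}\neg x),$$
$$\ell_i=\mathsf{EX}\,\mathsf{AG}\neg x\wedge\mathsf{EX}\gamma_i\wedge\bigwedge_{k<i}\neg\mathsf{EX}\gamma_k.$$
The labels are pairwise exclusive, and each implies $\mathsf{EF}\,\mathsf{AG}x\wedge\mathsf{EF}\,\mathsf{AG}\neg x$. They contain $x$ only within $\mathsf{AG}x$ and $\mathsf{AG}\neg x$. A state is *labelled* if it satisfies $\mathit{lab}=\bigvee_i\ell_i$.

**Counter updates.** Put
$$z_j^+=e_j^+=o_j,\qquad o_j^+=e_j,\qquad o_j^-=z_j\vee e_j,\qquad e_j^-=o_j.$$
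For a class $c$, define
$$\begin{aligned}
\mathit{next}(c,0)&=c\wedge\mathsf{EX}(c\wedge x),\\
\mathit{next}(c,1)&=c^+\wedge\mathsf{EX}(c\wedge x),\\
\mathit{next}(c,-1)&=c^-\wedge x.
\end{aligned}$$
Let $\mathit{guard}(c,0)=\mathit{guard}(c,1)=\top$. With $b$ ranging over the six classes, let
$$\mathit{guard}(c,-1)=\mathsf{AG}\big(c\wedge x\to\mathsf{EX}((c\vee c^-)\wedge x)\big)\wedge\bigwedge_b\mathsf{AG}\big(b\wedge\mathsf{EX}(b\wedge x)\to x\big).$$

**Rules.** A control state $q\neq q_{\rm halt}$ and classes $c_1,c_2$ of the two counters determine an instruction $(q',d_1,d_2)$. The *rule* for $(q,c_1,c_2)$ is
$$\begin{aligned}
&\mathit{guard}(c_1,d_1)\wedge\mathit{guard}(c_2,d_2)\wedge\mathsf{EX}\Big(h\wedge\mathsf{EX}\big(q\wedge\mathsf{EX}(c_1\wedge x)\wedge\mathsf{EX}(c_2\wedge x)\big)\Big)\\
&\qquad\to\ \mathsf{EX}\big(q'\wedge\mathsf{EX}\,\mathit{next}(c_1,d_1)\wedge\mathsf{EX}\,\mathit{next}(c_2,d_2)\big).
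\end{aligned}$$
Let $\mathit{Rules}$ be the conjunction of all rules, and put
$$W=h\wedge\mathsf{AG}(\mathit{lab}\to\mathsf{EX}h)\wedge\mathsf{AG}\Big(h\to\mathsf{EX}(q_{\rm in}\wedge\mathsf{EX}z_1\wedge\mathsf{EX}z_2)\wedge\neg\mathsf{EX}q_{\rm halt}\wedge\mathit{Rules}\Big).$$
We write $\Lambda_{\mathcal P}$ for schema (1) with this $W$. We write $W[\varphi]$ for the result of substituting $\varphi$ for $x$.

Intuitively, a hub points to configurations, and a configuration points to its two counter values. A value $a$ is a path through blocks of classes $\kappa_j(a),\kappa_j(a-1),\dots,\kappa_j(0)$. Blocks may have any length, and the premise of a rule starts one step later than its conclusion. These two features let the old and the new value be compared at the same moment in time.

### 5.2 Machines That Do Not Halt

**Lemma 2.** *If $\mathcal P$ does not halt, then $\Lambda_{\mathcal P}$ is a law.*

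*Proof.* Fix an instance with $x:=\varphi$ and forgotten set $V$. Let $(\mathcal M,t_0)$ satisfy its premise. We may assume that every state of $\mathcal M$ is reachable from $t_0$.

For every state $t$, choose $\mathcal K_t^+\models\mathsf{AG}\varphi$ and $\mathcal K_t^-\models\mathsf{AG}\neg\varphi$, both $V$-bisimilar to $(\mathcal M,t)$. Restrict them to their reachable states.

*The graph.* Let $N$ be the infinite graph with the following nodes:

- a hub $H$, labelled $h$;
- every configuration $(q,a_1,a_2)$ of the run, labelled $q$;
- nodes $n_j(a,k)$ for $j\in\{1,2\}$ and $a,k\in\mathbb N$, labelled $\kappa_j(a)$;
- unlabelled nodes $g_0,\dots,g_r$.

Its edges, for all values of the indices, are:

- from $H$ to every configuration of the run;
- from $(q,a_1,a_2)$ to $n_j(a_j,k)$;
- from $n_j(a,k+1)$ to $n_j(a,k)$, and from $n_j(a+1,0)$ to $n_j(a,k)$;
- from every node labelled $\ell_i$ to both $H$ and $g_i$;
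- from $g_{i+1}$ to $g_i$.

*The witness.* Form the product of $N$ and $\mathcal M$. Its state $(u,t)$ carries the atoms of $t$, and $(u,t)\to(u',t')$ whenever $u\to u'$ and $t\to t'$. Add disjoint copies of all $\mathcal K_t^\pm$. For each $t\to t'$, also add transitions

- from $(g_0,t)$ to the roots of $\mathcal K_{t'}^+$ and $\mathcal K_{t'}^-$;
- from $(u,t)$ to the root of $\mathcal K_{t'}^-$, for every labelled node $u$.

Relate each $(u,t)$ to $t$, and use the given bisimulations on the copies. This is a $V$-bisimulation with $\mathcal M$. By Lemma 1(1), it suffices to show that $(H,t_0)\models W[\varphi]$.

*The labels.* Every product state reaches a positive and a negative copy. Hence $\mathsf{AG}\varphi$ holds exactly in the positive copies, and $\mathsf{AG}\neg\varphi$ holds exactly in the negative ones.

By induction on $i\le r$, the instance of $\gamma_i$ holds exactly at the states $(g_i,t)$. So the instance of $\ell_i$ holds exactly at the states $(u,t)$ with $u$ labelled $\ell_i$. Since the run does not halt, all parts of $W[\varphi]$ other than the rules follow from the definition of $N$.

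*The rules.* Suppose that the premise of the rule for $(q,c_1,c_2)$ holds at $(H,t)$. Then there is a path
$$(H,t)\to(H,t_1)\to((q,a_1,a_2),t_2)$$
with $\kappa_j(a_j)=c_j$. For each $j$, its last state has a successor $v_j=(n_j(a_j,k_j),t_3^j)$ that satisfies $\varphi$.

The next configuration belongs to the run, so
$$w=((q',a_1+d_1,a_2+d_2),t_1)$$
is a successor of $(H,t)$. For each $j$ we find a successor of $w$ that satisfies $\mathit{next}(c_j,d_j)$.

- **Case $d_j=0$.** Take $(n_j(a_j,k_j+1),t_2)$. It has class $c_j$ and has $v_j$ as a successor.
- **Case $d_j=1$.** Take $(n_j(a_j+1,0),t_2)$. It has class $c_j^+$ and has $v_j$ as a successor.
- **Case $d_j=-1$.** Starting at $v_j$, apply the first conjunct of the guard $k_j+1$ times. The edges of $N$ force the resulting path of $\varphi$-states to end at a state of the form $(n_j(a_j-1,l),t')$.

  Project this path to $\mathcal M$ and put $t_2$ in front. This gives a path $s_0=t_2,s_1,\dots,s_m=t'$. The states
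  $$y_i=(n_j(a_j-1,\,l+m-i),\,s_i),\qquad 0\le i\le m,$$
  form a path, and $y_0$ is a successor of $w$. They all have the same class, and $y_m\models\varphi$. The second part of the guard propagates $\varphi$ backwards to $y_0$. Thus $y_0\models c_j^-\wedge\varphi$.

So the conclusion of the rule holds at $(H,t)$. ∎

### 5.3 Machines That Halt

**Lemma 3.** *If $\mathcal P$ halts, there is a CTL formula $\varphi$ in a single atom $p$ such that, for every $V$ containing $p$, the instance $x:=\varphi$ of $\Lambda_{\mathcal P}$ is unsatisfiable.*

*Proof.* We first fix the meaning of the labels, and then define $\varphi$ in terms of them.

*The labels.* Put $\beta=\neg\mathsf{EF}\,\mathsf{AG}p$ and $\theta=\neg\mathsf{EF}\beta$. These formulas are exclusive, and both are preserved along transitions. A state that falsifies $\theta$ reaches $\beta$. A state that falsifies $\beta$ reaches $\mathsf{AG}p$, which implies $\theta$. Consequently,
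$$\theta\models\varphi\models\neg\beta\quad\text{implies}\quad\mathsf{AG}\varphi\equiv\theta\ \text{ and }\ \mathsf{AG}\neg\varphi\equiv\beta.\tag{2}$$

In this proof, read the labels with $\theta$ in place of $\mathsf{AG}x$ and $\beta$ in place of $\mathsf{AG}\neg x$. A labelled state reaches both $\theta$ and $\beta$, so it satisfies neither.

*The values.* Define
$$\alpha^j_0=z_j,\qquad\alpha^j_{a+1}=\kappa_j(a+1)\wedge\mathsf E\big(\kappa_j(a+1)\,\mathsf U\,\alpha^j_a\big).$$
Then $\alpha_a^j$ implies $\kappa_j(a)$, and
$$\kappa_j(a)\wedge\mathsf{EX}\alpha_a^j\models\alpha_a^j,\tag{3}$$
$$\kappa_j(a+1)\wedge\mathsf{EX}\alpha_a^j\models\alpha_{a+1}^j,\tag{4}$$
$$\alpha_{a+1}^j\models\mathsf{EX}(\alpha_{a+1}^j\vee\alpha_a^j).\tag{5}$$
The last entailment uses the fact that consecutive classes are exclusive.

*The substitution.* Let $(q_i,a_{i,1},a_{i,2})$, for $0\le i\le n$, be the run, with $q_n=q_{\rm halt}$. Put
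$$\mathit{conf}_i=\mathsf{EX}\big(q_i\wedge\mathsf{EX}\alpha^1_{a_{i,1}}\wedge\mathsf{EX}\alpha^2_{a_{i,2}}\big),\qquad G_i=\mathsf{AG}(h\to\mathit{conf}_i).$$
For $i<n$, put
$$D_i=G_0\wedge\dots\wedge G_i\wedge\neg G_{i+1},\qquad X_i=\bigvee_{j=1,2}\big(\alpha^j_{a_{i,j}}\vee\alpha^j_{a_{i+1,j}}\big).$$
Finally, let
$$\varphi=\theta\vee\bigvee_{i<n}(D_i\wedge X_i).$$
Each $X_i$ implies $\mathit{lab}$, so (2) applies. Hence the labels in $W[\varphi]$ are equivalent to those just used.

Making $p$ true everywhere in a structure yields $\theta$, and making it false everywhere yields $\beta$. By (2), the premise of the instance is valid. It remains to prove that $W[\varphi]$ is unsatisfiable.

*Finding a stable region.* Suppose that $s_0\models W[\varphi]$. Every labelled state reachable from $s_0$ satisfies $G_0$. It also falsifies $G_n$, because it has an $h$-successor, and that successor satisfies $\neg\mathsf{EX}q_{\rm halt}$. It therefore satisfies exactly one $D_i$, and we call $i$ its *index*.

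Each $G_k$ is preserved along transitions, so indices never decrease along a path. Choose a labelled state $s$, reachable from $s_0$, of maximal index $i$. Every labelled state reachable from $s$ has index $i$. Hence, at all states reachable from $s$,
$$\mathit{lab}\to(\varphi\leftrightarrow X_i).\tag{6}$$
Since $s\models\neg G_{i+1}$, some state $u$ reachable from $s$ satisfies $h\wedge\neg\mathit{conf}_{i+1}$.

*Applying the rule.* Write $a_j=a_{i,j}$, $c_j=\kappa_j(a_j)$ and $d_j=a_{i+1,j}-a_j$. By (6) and the exclusivity of the classes, all states reachable from $u$ satisfy
$$(c_j\wedge\varphi)\leftrightarrow\alpha^j_{a_j},\qquad\text{and, if }d_j=-1,\quad(c_j^-\wedge\varphi)\leftrightarrow\alpha^j_{a_j-1}.\tag{7}$$

We check the premise of the rule for $(q_i,c_1,c_2)$ at $u$.

- The first conjunct of a decrement guard follows from (5) and (7).
- For its second part, let a state reachable from $u$ satisfy $b\wedge\mathsf{EX}(b\wedge\varphi)$. By (6), a successor satisfies a disjunct $\alpha$ of $X_i$ whose class is $b$. By (3), the state itself satisfies $\alpha$, and by (6) it satisfies $\varphi$.
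- The state $u$ has an $h$-successor, which satisfies $\mathit{conf}_i$ because $s\models G_i$. With (7), this gives the last conjunct of the premise.

So the conclusion of the rule holds at $u$. By (3), (4) and (7), $\mathit{next}(c_j,d_j)$ implies $\alpha^j_{a_j+d_j}$ at every state reachable from $u$. Hence $u\models\mathit{conf}_{i+1}$, a contradiction. ∎

*Proof of Theorem 3.* The schema $\Lambda_{\mathcal P}$ is computable from $\mathcal P$. By Lemmas 2 and 3, it is a law exactly when $\mathcal P$ does not halt. Membership in $\Pi^0_1$ is Proposition 1. Both arguments apply unchanged to fixed $\mathcal A$ and fixed nonempty $V$. ∎

**Corollary 4.** *Every sound proof system with a recursively enumerable set of theorems misses some law of the form (1). This remains true if all homogeneity laws are added as axioms to a calculus with effective axioms and rules.*

The second statement holds because the homogeneity laws form a decidable set, by Theorem 1.

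## 6 Concluding Remarks

**Summary.** Over finite structures with no state bound, the laws of forgetting in CTL cannot be listed effectively. One formula variable, one forgotten atom, and the operators EX and EF in the schema suffice for this. Commutation laws, in contrast, are characterised by thinning and decided by one instance. For arbitrary finite forgotten sets, the commutation laws of the cover operators axiomatise the next-time laws over the standard modal axioms.

**Future work.** We have not settled the schemas whose only temporal operator is EF, or AF. Nor do our theorems cover schemas that must hold under every state bound at once, since the witnesses in Lemma 2 may be larger than the given structure. The exact complexity of homogeneity and of the next-time laws also remains to be determined.

## A Proof Appendix

### Proof of Lemma 1

(1) By (F1), $\mathcal K'$ satisfies $\varphi\wedge\chi_{\mathcal K,V}$. By (F3), this formula has a finite model. By (F2), that model is $V$-bisimilar to $\mathcal K$.

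(2) Let $\mathcal K=(\mathcal M,s)$ and write $\chi_t$ for $\chi_{(\mathcal M,t),V}$. Let $\mathcal C$ be the class of finite K-structures that are $V$-bisimilar to some $(\mathcal M,t)$. It is closed under $\leftrightarrow_V$ and under moving the root to a successor.

On $\mathcal C$, an innermost subformula $\mathrm{Fg}(\eta,V)$ of $\psi$ is equivalent to
$$\bigvee\{\chi_t:\eta\wedge\chi_t\text{ is satisfiable}\}.$$
This CTL formula is computable by (F2) and (F3). By the closure properties of $\mathcal C$, substituting it preserves the truth value of $\psi$ on $\mathcal C$. Repeating the step yields a CTL formula, which we evaluate at $\mathcal K$.

(3) Only finitely many satisfiable formulas $\eta\wedge\chi_t$ arise in (2). Choose a finite model for each. If $m$ is at least the size of these models and of $\mathcal M$, every replacement is also correct in the $m$-bounded semantics. ∎

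### Proof of Theorem 1

Write $P=\{p_1,\dots,p_n\}$.

**(1) ⇒ (2).** It suffices to show that $\mathrm{Fg}(\varepsilon_i,P)\equiv x_i$. The left side clearly implies $x_i$. Conversely, given a model of $x_i$, add a fresh copy of the root with no incoming transitions. Make $p_i$ true there and remove all other occurrences of atoms from $P$. The new root is $P$-bisimilar to the old one and satisfies $\varepsilon_i$.

**(2) ⇒ (3).** Let $\mathcal K\models C$ be finite. Apply (2) to its restriction to the atoms of $C$. This gives $\mathcal K'\models C(\bar\varepsilon)$ and a $P$-bisimulation $Z$ from $\mathcal K'$ to that restriction.

Let $E_i$ be the set of states of $\mathcal K'$ satisfying $\varepsilon_i$. These sets are disjoint, and no path meets their union twice. If $s'\in E_i$ and $s'Zs$, then $s$ carries $x_i$.

Regard $Z$ as a transition system, with componentwise transitions. Both projections satisfy the back and forth conditions. Give $(s',s)$ the atoms of $s$ other than marks, and give it the mark $x_i$ exactly when $s'\in E_i$. The result is a thinning of $\mathcal K$. It satisfies $C$ by (F1), applied to the first projection.

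For monotonicity, we may assume that $\mathcal K$ uses only atoms of $C$. Let $\mathcal K^*$ arise from $\mathcal K$ by adding marks. Now give $(s',s)$ the atoms of $s$ in $\mathcal K^*$, and give it $p_i$ exactly when $s'\in E_i$. Then $\varepsilon_i$ holds exactly at the pairs with $s'\in E_i$, so this structure satisfies $C(\bar\varepsilon)$. It is $P$-bisimilar to $\mathcal K^*$. By (2), $\mathcal K^*\models C$.

**(3) ⇒ (1).** Rename the marks so that they lie outside the signature of the instance. Monotonicity is the validity of
$$\mathsf{AG}\bigwedge_i(x_i\to x_i')\wedge C(\bar x)\to C(\bar x'),$$
so by (F3) it also holds on infinite structures.

Suppose that $\mathcal K\leftrightarrow_V\mathcal K'$ and $\mathcal K'\models C(\bar\varphi)$. Since $\varphi_i\models\mathrm{Fg}(\varphi_i,V)$, monotonicity gives $\mathcal K'\models C(\mathrm{Fg}(\varphi_1,V),\dots,\mathrm{Fg}(\varphi_n,V))$. The arguments and the parameters are invariant under $\leftrightarrow_V$. Treating the arguments as atoms in (F1), we see that $\mathcal K$ satisfies this formula too.

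Conversely, suppose that $\mathcal K$ satisfies this formula. Mark with $x_i$ the states satisfying $\mathrm{Fg}(\varphi_i,V)$. Take a thinning $\mathcal K'\models C$, restricted to its reachable states.

Each marked state $s$ of $\mathcal K'$ has a unique mark $x_i$. If marks are ignored, $s$ is $V$-bisimilar to the root of some finite $\mathcal K_s\models\varphi_i$. By copying this root, we may assume that it has no incoming transitions. Mark it with $x_i$, and leave the rest of $\mathcal K_s$ unmarked. No mark occurs strictly after $s$ in $\mathcal K'$. Hence $s$ and the root of $\mathcal K_s$ are $V$-bisimilar even when marks are taken into account.

Obtain $\mathcal K''$ from $\mathcal K'$ by replacing every marked $s$ with a disjoint copy of $\mathcal K_s$. Transitions into $s$ are redirected to the root of the copy. Then $\mathcal K''\leftrightarrow_V\mathcal K'$, so $\mathcal K''\models C(\bar x)$.

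Every $x_i$-state of $\mathcal K''$ satisfies $\varphi_i$, so monotonicity gives $\mathcal K''\models C(\bar\varphi)$. After erasing the marks, Lemma 1(1) gives $\mathcal K\models\mathrm{Fg}(C(\bar\varphi),V)$.

**Decidability.** By (F4) and Lemma 1(1), both sides of (2) are effectively expressible in the $\mu$-calculus over finite structures. Totality of the transition relation on reachable states is expressible there too. Their equivalence is therefore decidable by (F4). ∎

### Proof of Proposition 2

The operator is monotone and satisfiable. Take a model, possibly infinite, with a path $\pi_0,\pi_1,\dots$ whose states all satisfy $\mathsf{AX}^k\mathsf{EX}^jx$.

**Case $j\le k$.** If $j=0$, then both $\pi_k$ and $\pi_{k+1}$ are marked. Otherwise, some marked state $s$ lies $j$ steps after $\pi_k$. It then lies $k$ steps after $\pi_j$, so it satisfies $\mathsf{EX}^jx$ and is followed by another mark. Thus there is no thin model.

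**Case $j>k$.** Unravel the model into a tree, taking three copies of each successor, numbered 0, 1 and 2. Lift $\pi$ through the copies numbered 0.

For each node $o$ that is $k$ steps below a node of $\pi$, choose a path of length $j$ from $o$ to a marked node. Use copy 1 for the first $j-1$ steps and copy 2 for the last step. Keep the mark only at these endpoints. The tree still satisfies the operator.

Each endpoint is at distance at least $j$ from $\pi$, and each starting node is at distance at most $k<j$. Suppose that an endpoint $e$ were a proper ancestor of the endpoint $e'$ chosen for $o'$. Then $e$ would lie strictly between $o'$ and $e'$, and would be a copy numbered 1. But $e$ is numbered 2. So the tree is a thinning.

Both cases now follow from Theorem 1. ∎

### Proof of Theorem 2

**Soundness.** We check the axioms with extended formulas substituted for the variables. This also covers the substitution rule. Transitions are total and $\leftrightarrow_V$ is an equivalence relation, so only $(\nabla_n)$ needs an argument.

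Its left-to-right direction follows from the back and forth conditions. Conversely, let $s\models\nabla(\mathrm{Fg}(\varphi_1,V),\dots,\mathrm{Fg}(\varphi_n,V))$. For each successor $t$ and each $i$ with $t\models\mathrm{Fg}(\varphi_i,V)$, choose a witness. Join these witnesses under a new root carrying the atoms of $s$. The new root is $V$-bisimilar to $s$ and satisfies $\nabla(\bar\varphi)$.

**Completeness.** Let $\tau$ not be a theorem of $\mathbf N$. It fails at a point $w_0$ of the canonical model of $\mathbf N$ (Blackburn, de Rijke and Venema 2001, Chapter 4). In this model, EX is interpreted by a total relation $R$ and Fg by an equivalence relation $\sim$. All theorems of $\mathbf N$ hold at every point.

We use sets of types, as in the quasimodel method (Gabbay et al. 2003). Let $d$ be the EX-depth of $\tau$, and let $\Sigma_k$ consist of the subformulas of $\tau$ of EX-depth at most $k$. Define
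$$t_k(w)=\{\rho\in\Sigma_k:w\models\rho\},\qquad Q_k(w)=\{t_k(v):v\sim w\}.$$
For $k\ge1$, define
$$Y_k(w)=\{(t_{k-1}(v),Q_{k-1}(v)):wRv\}.$$
For a set $Y$ of pairs, let $\mathrm{pr}(Y)$ be the set of its second components.

*Claim.* Let $Y$ be a set of pairs $(t,Q)$, where $Q$ is a value of $Q_{k-1}$ and $t\in Q$. Then some $v\sim w$ has $Y_k(v)=Y$ if and only if $\mathrm{pr}(Y)=\mathrm{pr}(Y_k(w))$.

Both sides are false for empty $Y$. Otherwise, let $[t]$ be the conjunction of the members of $t$ and of the negations of the other members of $\Sigma_{k-1}$. The schema
$$[Q]=\bigwedge_{t\in Q}\mathrm{Fg}[t]\wedge\neg\mathrm{Fg}\,\neg\bigvee_{t\in Q}[t]$$
holds exactly where $Q_{k-1}$ has the value $Q$. For $t\in Q$, so does $\mathrm{Fg}([t]\wedge[Q])$. The claim is therefore the axiom $(\nabla_{|Y|})$, applied to the schemas $[t]\wedge[Q]$ with $(t,Q)\in Y$.

*The base structure.* Let $\mathcal B$ have the states $b=(k,Q)$, where $0\le k\le d$ and $Q$ is a value of $Q_k$. For each such $b$, choose $w_b$ with $Q_k(w_b)=Q$.

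If $k>0$, the successors of $b$ are the states $(k-1,Q')$ with $Q'\in\mathrm{pr}(Y_k(w_b))$. If $k=0$, then $b$ is its own only successor. Label $b$ with its own atom $a_b$.

Let $V$ consist of fresh atoms $p_t$, one for each $t\subseteq\Sigma_d$, and fix a linear order on these sets $t$. A state of a finite structure is *over $b$* if it is $V$-bisimilar to $(\mathcal B,b)$. A state is over at most one $b$.

*The substitution.* By induction on $k$, we assign a type $\mathrm{tp}(s)\in Q$ to each state $s$ over $b=(k,Q)$. We first define a set $O(s)$ of options. If $k=0$, put $O(s)=Q$. Otherwise, put
$$Y(s)=\{(\mathrm{tp}(s'),Q'):s\to s',\ s'\text{ is over }(k-1,Q')\},$$
$$O(s)=\{t_k(v):v\sim w_b,\ Y_k(v)=Y(s)\}.$$
Bisimilarity gives $\mathrm{pr}(Y(s))=\mathrm{pr}(Y_k(w_b))$, so $O(s)$ is nonempty by the claim. Let $\mathrm{tp}(s)$ be the first $t\in O(s)$ such that $p_t$ holds at $s$. If there is none, let it be the first member of $O(s)$.

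The property "$s$ is over $b$ and $\mathrm{tp}(s)=t$" is defined by a CTL formula $\xi_{b,t}$. Indeed, by induction it is a Boolean combination of $\chi_{(\mathcal B,b),V}$, atoms from $V$, and formulas $\mathsf{EX}\xi_{b',t'}$ of the preceding level. For each variable $x$, substitute
$$\bigvee\{\xi_{b,t}:x\in t\}.$$

*Every type occurs.* We show that every $t\in Q$ is the type of some state over $b=(k,Q)$. For $k=0$, take a single loop labelled $\{a_b,p_t\}$.

For $k>0$, choose $v\sim w_b$ with $t_k(v)=t$. For each $(t',Q')\in Y_k(v)$, induction gives a state of type $t'$ over $(k-1,Q')$. Join these states under a new root $s$ labelled $\{a_b,p_t\}$. By the claim, $s$ is over $b$. Also $Y(s)=Y_k(v)$, so $t\in O(s)$ and $\mathrm{tp}(s)=t$.

*Types describe truth.* Let $s$ be over $b=(k,Q)$ and let $\rho\in\Sigma_k$. We show by induction on $\rho$ that $s$ satisfies the instance of $\rho$ exactly when $\rho\in\mathrm{tp}(s)$.

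- Variables and Boolean connectives are immediate.
- For $\mathsf{EX}\rho'$, we have $\mathrm{tp}(s)=t_k(v)$ for some $v$ with $Y_k(v)=Y(s)$. So $\mathsf{EX}\rho'\in\mathrm{tp}(s)$ exactly when some successor of $s$ has a type containing $\rho'$. The induction hypothesis applies to that successor.
- For $\mathrm{Fg}\,\rho'$, we have $\mathrm{tp}(s)=t_k(v)$ for some $v\sim w_b$. So $\mathrm{Fg}\,\rho'\in\mathrm{tp}(s)$ exactly when some member of $Q$ contains $\rho'$. Since every type occurs, this holds exactly when some state over $b$ satisfies the instance of $\rho'$. The states over $b$ are precisely those $V$-bisimilar to $s$.

A state of type $t_d(w_0)$ over $(d,Q_d(w_0))$ now refutes the instance of $\tau$. Hence $\tau$ is not a law.

**Decidability.** The theorems of $\mathbf N$ are recursively enumerable. By Proposition 1, so are the next-time schemas that are not laws.

**No finite axiomatisation.** Fix $n\ge1$. Take a frame on $\mathbb N$ whose successor sets are exactly the nonempty sets with at most $n$ elements. Interpret Fg by the universal relation.

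For $k\le n$, both sides of $(\nabla_k)$ say that each $x_i$ holds somewhere. So the frame validates $(\nabla_1),\dots,(\nabla_n)$, as well as $\mathsf{EX}\top$ and the S5 axioms. It refutes $(\nabla_{n+1})$ when the variables denote distinct singletons.

By completeness, any finite set of next-time laws is derivable using $(\nabla_k)$ only for $k$ up to some $n$. It is then valid on this frame, and so it cannot derive $(\nabla_{n+1})$. ∎
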